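# On Optimal Reordering For Sparse Matrices In Variable Block Row Format

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blocked sparse matrix formats such as Variable Block Row (VBR) work best when similar rows and columns are adjacent, so matrices are often reordered before they are blocked. Existing reordering methods are heuristics. We determine, within a factor of $9/8$, how well the reordering problem can be approximated when the goal is to minimize the number of nonzero blocks. For every fixed block size limit $b\times b$ with $b\ge2$, we give a deterministic polynomial time $9b/8$-approximation, and we prove that any constant ratio below $b$ is NP-hard. We also minimize memory, in the model where a block index costs as much as $s$ stored values. For fixed $s$, we obtain an $O(\sqrt s\log s)$-approximation, and we prove that a ratio of $\Omega(\sqrt s)$ is NP-hard when blocks of side $\lceil\sqrt s\rceil$ are allowed. The block count is much easier when the hidden blocks are dense. If every nonzero column of every block in some optimal solution holds at least $\rho b$ nonzeros, we achieve a ratio of $O(\rho^{-1}\log^2 b)$. The exponents of our running times grow with $b$ or $\sqrt s$.

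## 1 Introduction

A blocked sparse format stores one index for each dense block instead of one for each nonzero. The **VBR** format obtains its blocks from a partition of the rows and a partition of the columns. The choice of partitions determines both the size of the stored matrix and the number of dense operations needed to multiply by it. On tensor cores, for example, multiplication time is well modeled by an affine function of the number of nonzero blocks [17].

Ahrens and Boman [1] made this choice into an optimization problem. They considered **contiguous** partitions, which keep the given order of the rows and columns. They proved that minimizing the block count or the memory footprint is NP-hard. They also solved the problem exactly when the column partition is fixed, and proposed a heuristic which alternates between rows and columns. They pointed out that their cost models remain meaningful for noncontiguous partitions, but did not pursue that case.

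The noncontiguous case asks whether we can find block structure that the ordering hides. Many methods attempt this [3, 18, 20, 21]. To our knowledge, none has a proven approximation guarantee under these cost models, and the known hardness results concern exact optimization.

We give nearly matching upper and lower bounds for both cost models. As in [1], the block size limit $b$ and the index cost $s$ are constants. We write $H(k)=1+\frac12+\dots+\frac1k$, with $H(0)=0$.

| Objective, with reordering | Our ratio | NP-hard ratio |
|---|---|---|
| Number of blocks of size at most $b\times b$ | $\frac98b$ | $b-\varepsilon$ |
| The same, with equal row and column partitions | $\frac{\pi^2}{6}b$ | $b-\varepsilon$ |
| Number of blocks, compared to solutions with at least $k$ nonzeros in each nonzero column of each block | $\frac bkH(k)H(b)$ | $\frac bk-\varepsilon$, if $k$ is a proper divisor of $b$ |
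| Memory, with index cost $s\ge 1$ | $10\sqrt s\,H(\lceil\sqrt s\rceil)$ | $\frac{\sqrt s}2-\frac14$, if $s\ge7$ and side $\lceil\sqrt s\rceil$ is allowed |

Our algorithms partition the rows, then the columns, then the rows again, as in [1]. The main change is that the first row partition is fractional. It assigns a price to each nonzero, and these prices guide the choice of columns. Rounding a fractional partition normally loses a logarithmic factor. For the block count, we show that the two roundings together lose only $9/8$ relative to the geometric mean of two one-dimensional relaxations.

The hardness results, proved in Appendix A, all follow from one gap theorem. It is NP-hard to tell whether a matrix can be reordered so that its $b\times b$ blocks hold nearly $b$ nonzeros on average, or whether every reordering leaves almost every nonzero alone in its block. The reduction is deterministic and uses no unproved conjecture.

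## 2 Partitioning

Let $A$ be an $m\times n$ matrix with $N\ge1$ nonzeros. We write $\Pi$ for a partition of the rows and $\Phi$ for a partition of the columns. Parts may be arbitrary sets, and listing the parts consecutively gives a reordering. The **height** of $\Pi$ and the **width** of $\Phi$ are their largest part sizes.

Each $P\in\Pi$ and $Q\in\Phi$ define a **block** $P\times Q$. Following [1], $N_{\rm index}(\Pi,\Phi)$ counts the blocks that contain a nonzero, and $N_{\rm value}(\Pi,\Phi)$ is the sum of $|P||Q|$ over those blocks.

For a set $P$ of rows, let
$$P_j=\{i\in P: A_{ij}\ne0\},\qquad \gamma(P)=\{j:P_j\neq\emptyset\}.$$
Each $j\in\gamma(P)$ gives a **column segment** $P_j$. For a set $Q$ of columns, we define $\gamma(Q)$ and the **row segments** $Q_i$ by transposition.

A **fractional row partition** of height $u$ assigns a weight $x_P\ge0$ to each nonempty set $P$ of at most $u$ rows, so that $\sum_{P\ni i}x_P=1$ for every row $i$. Fractional column partitions are analogous. The **price** of a nonzero $(i,j)$ under $x$ is
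$$a_{ij}(x)=\sum_{P\ni i}x_P\,\frac{H(|P_j|)}{|P_j|}.\tag{1}$$
The sequence $H(k)/k$ is decreasing, so $0<a_{ij}\le1$. Sums over $(i,j)$ always range over the nonzeros.

## 3 Reordering Problem Statement

**Definition 3.1 (Block Reordering).** Given $A$, find a row partition $\Pi$ of height at most $u_{\max}$ and a column partition $\Phi$ of width at most $w_{\max}$ that minimize either the **block count** $N_{\rm index}$ or the **memory**
$$s\cdot N_{\rm index}+N_{\rm value},\qquad s\ge1.$$

These are the two cost models proved NP-hard in [1] for contiguous partitions. For memory, we also allow the size limits to be infinite.

### 3.1 1D Partitioning

Consider the block count with $u_{\max}=w_{\max}=b$, and let $\mathrm{OPT}$ be the optimum. Leaving every row and column ungrouped gives a ratio of $b^2$. If only the columns are left ungrouped, as in the 1D-VBR format of [1], a row part $P$ costs $|\gamma(P)|$. Choosing the rows is then a weighted set cover problem with optimum at most $b\cdot\mathrm{OPT}$. The greedy algorithm [5, 14] therefore gives a ratio of $bH(b)$. This is the best bound we know how to obtain directly from earlier results.

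We will use the relaxations of both one-dimensional problems,
$$L_{\rm row}=\min_x\sum_Px_P|\gamma(P)|,\qquad L_{\rm col}=\min_y\sum_Qy_Q|\gamma(Q)|.\tag{2}$$
Here $x$ and $y$ range over fractional partitions of height $u_{\max}$ and width $w_{\max}$. A block contains at most $w_{\max}$ column segments and at most $u_{\max}$ row segments, so
$$L_{\rm row}\le w_{\max}\mathrm{OPT},\qquad L_{\rm col}\le u_{\max}\mathrm{OPT}.\tag{3}$$

## 4 Heuristics and Related Problems

Ashcraft [3] groups rows with identical patterns by hashing, and Saad [20] extends this to rows with large cosine similarity. Sylos Labini et al. [21] use Jaccard similarity and limit the growth of each group. They prove a lower bound on the density of the resulting groups, but do not compare the number of blocks with the optimum. Okanovic et al. [17] evaluate several reordering heuristics on tensor cores and note that exact minimization is NP-hard.

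Pinar and Heath [18] reorder columns to place nonzeros next to each other within rows. They prove their problem NP-complete and apply traveling salesman heuristics. Vassilevska and Pinar [22] give an approximation algorithm for packing unaligned dense blocks, with the ordering held fixed.

Our hard instances are bipartite graphs with hidden approximate symmetries. Lubiw [15] proved that deciding whether a graph has an exact automorphism without fixed points is NP-complete. O'Donnell et al. [16] proved hardness for robust graph isomorphism under an average-case hypothesis, and Kunisky and Yu [12] studied the conjectured hardness of detecting noisy graph lifts. These results do not give the NP-hard gap that we need.

## 5 Approximation Algorithms

### 5.1 Rounding

All of our algorithms use one rounding procedure. Let $z_S\ge0$ be weights on a listed family of subsets of a finite set $U$. The **rate** of $j\in U$ is $\lambda_j=\sum_{S\ni j}z_S$.

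Let $c$ and $f$ be nonnegative functions on subsets of $U$ that vanish on the empty set. We say that $f$ **pays for** $c$ if, for every nonempty $K\subseteq U$, there are numbers $\delta_j(K)$, $j\in K$, with
$$\sum_{j\in T}\delta_j(K)\le f(K)-f(K\setminus T)\quad\text{for all }T\subseteq K,\tag{4}$$
$$\sum_{j\in K}\lambda_j\delta_j(K)\ge c(K).\tag{5}$$
This relation is additive. If $f_r$ pays for $c_r$ on subsets of $U_r\subseteq U$, then $\sum_rf_r(K\cap U_r)$ pays for $\sum_rc_r(K\cap U_r)$, as we see by adding the numbers $\delta_j$.

**Algorithm 5.1 (Round).** Given $z$, $c$, and $f$, partition $U$. Write $F(R)=\sum_Sz_Sf(S\cap R)$.

1. Output each element of rate zero as a singleton, and let $R$ be the set of remaining elements.
2. While $R\ne\emptyset$, choose a set $T$ with $z_T>0$ and $T\cap R\ne\emptyset$ that minimizes $c(T\cap R)+F(R\setminus T)$. Output $T\cap R$, and replace $R$ by $R\setminus T$.

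**Lemma 5.1.** *If $f$ pays for $c$, the parts output in step 2 have total $c$-cost at most $\sum_Sz_Sf(S)$.*

*Proof.* For any current set $R$, (4) and (5) give
$$\begin{aligned}
\sum_Tz_T\bigl(F(R)-F(R\setminus T)\bigr)
&\ge\sum_Sz_S\sum_Tz_T\sum_{j\in S\cap R\cap T}\delta_j(S\cap R)\\
&=\sum_Sz_S\sum_{j\in S\cap R}\lambda_j\delta_j(S\cap R)\\
&\ge\sum_Sz_S\,c(S\cap R).
\end{aligned}$$
Sets disjoint from $R$ contribute zero to the first and last sums. Hence some eligible $T$ satisfies $c(T\cap R)+F(R\setminus T)\le F(R)$, and so does the chosen one. These inequalities telescope. Initially $F(R)=\sum_Sz_Sf(S)$, and finally $F(R)=0$. ∎

We need two choices of $f$. The first is Rosenthal's harmonic potential, which Gupta, Lee, and Li [8] also apply to set cover. With it, Lemma 5.1 recovers the classical bound of [5, 14]. The second is what removes the logarithm.

Let $C=\sqrt{9/8}$. We have
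$$C(\sqrt k-\sqrt{k-1})\ge1/k\qquad(k\ge3).\tag{6}$$
Indeed, (6) is equivalent to $Ck\ge\sqrt k+\sqrt{k-1}$. For $k=3$ the left side exceeds $3.18$ and the right side is below $3.15$, and for $k\ge4$ we have $k\ge2\sqrt k$. Since $H(1)\le C$ and $H(2)=C\sqrt2$, induction using (6) gives
$$H(k)\le C\sqrt k\qquad(k\ge1).\tag{7}$$

**Lemma 5.2.**

*(a) For any rates, $H(|K|)$ pays for $\min_{j\in K}\lambda_j$.*

*(b) Suppose all rates are $1$, and let $a_j>0$ for $j\in U$. Define $g(\{j\})=a_j$, and define $g(K)=C(\sum_{j\in K}a_j^2)^{1/2}$ when $|K|\ne1$. Then $g$ pays for $\min_{j\in K}a_j$.*

*Proof.* Let $k=|K|$. For (a), take $\delta_j=1/k$. Then (4) holds because $H(k)-H(k-|T|)\ge|T|/k$, and (5) holds because an average is at least a minimum.

For (b), we consider three cases. If $k=1$, take $\delta_j=a_j$.

If $K=\{1,2\}$ with $a_1\ge a_2$, then $g(K)\ge a_1$ and $g(K)\ge\frac34(a_1+a_2)$. The numbers $g(K)-a_2$ and $g(K)-a_1$ are therefore nonnegative, with sum at least $a_2$. Choose $\delta_1\le g(K)-a_2$ and $\delta_2\le g(K)-a_1$ with $\delta_1+\delta_2=a_2$. Since $a_2\le g(K)$, both (4) and (5) hold.

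If $k\ge3$, let $W=\sum_{j\in K}a_j^2$ and $\phi(t)=C(\sqrt W-\sqrt{W-t})$, and take $\delta_j=\phi(a_j^2)$. The function $\phi$ is convex on $[0,W]$ and vanishes at zero, so it is superadditive. Thus
$$\sum_{j\in T}\delta_j\le\phi\Bigl(\sum_{j\in T}a_j^2\Bigr)\le g(K)-g(K\setminus T).$$
By Jensen's inequality and (6),
$$\sum_{j\in K}\delta_j\ge k\phi(W/k)=Ck(\sqrt k-\sqrt{k-1})\sqrt{W/k}\ge\min_{j\in K}a_j.\qquad∎$$

The next lemma explains the prices. Once $x$ is fixed, a column part only needs to pay for the cheapest nonzero in each of its row segments. Define
$$c_x(Q)=\sum_{i\in\gamma(Q)}\ \min_{j\in Q_i}a_{ij}(x).\tag{8}$$

**Lemma 5.3.** *Given a fractional row partition $x$ of height $u$ and any column partition $\Phi$, Round finds a row partition $\Pi$ of height at most $u$ with*
$$N_{\rm index}(\Pi,\Phi)\le\sum_{Q\in\Phi}c_x(Q).$$

*Proof.* Use the weights $x$, so that all rates are $1$. Let $c(P)$ count the parts $Q\in\Phi$ with $P\cap\gamma(Q)\neq\emptyset$. By Lemma 5.2(a) and additivity, $f(P)=\sum_{Q\in\Phi}H(|P\cap\gamma(Q)|)$ pays for $c$. Lemma 5.1 gives
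$$N_{\rm index}(\Pi,\Phi)\le\sum_Px_Pf(P)=\sum_{Q\in\Phi}\sum_{i\in\gamma(Q)}\sum_{P\ni i}x_P\frac{H(|P\cap\gamma(Q)|)}{|P\cap\gamma(Q)|}.$$
For every $j\in Q_i$ and $P\ni i$, we have $i\in P_j\subseteq P\cap\gamma(Q)$. Since $H(k)/k$ decreases, the innermost sum is at most $a_{ij}(x)$ for every $j\in Q_i$. ∎

### 5.2 Minimizing the Block Count

**Algorithm 5.2 (Alternate).** Given $A$, $u_{\max}$, and $w_{\max}$, compute $\Pi$ and $\Phi$.

1. Solve the linear programs (2) to obtain $x$ and $y$, and compute the prices $a_{ij}(x)$.
2. For each row $i$, let $g_i$ be the function of Lemma 5.2(b) for the prices in that row. Obtain $\Phi$ from Round with weights $y$, cost $c_x$, and $f(Q)=\sum_ig_i(Q_i)$.
3. Obtain $\Pi$ from $x$ and $\Phi$ by Lemma 5.3.

**Theorem 5.1.** *Algorithm 5.2 approximates the minimum block count within $\frac98\sqrt{u_{\max}w_{\max}}$ in time $(m+n)^{O(u_{\max}+w_{\max})}$. In particular, its ratio for $b\times b$ blocks is $9b/8$.*

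*Proof.* By Jensen's inequality and (7),
$$\sum_{(i,j)}a_{ij}^2\le\sum_{(i,j)}\sum_{P\ni i}x_P\frac{H(|P_j|)^2}{|P_j|^2}=\sum_Px_P\sum_{j\in\gamma(P)}\frac{H(|P_j|)^2}{|P_j|}\le C^2L_{\rm row}.$$
In step 2, $f$ pays for $c_x$ by Lemma 5.2(b) and additivity. Lemmas 5.3 and 5.1, followed by the Cauchy–Schwarz inequality, give
$$\begin{aligned}
N_{\rm index}(\Pi,\Phi)&\le C\sum_Qy_Q\sum_{i\in\gamma(Q)}\Bigl(\sum_{j\in Q_i}a_{ij}^2\Bigr)^{1/2}\\
&\le C\Bigl(\sum_Qy_Q|\gamma(Q)|\Bigr)^{1/2}\Bigl(\sum_{(i,j)}a_{ij}^2\sum_{Q\ni j}y_Q\Bigr)^{1/2}\\
&\le\tfrac98\sqrt{L_{\rm row}L_{\rm col}}.
\end{aligned}$$
The ratio follows from (3). The linear programs have $(m+n)^{O(u_{\max}+w_{\max})}$ variables, and each rounding takes at most $m+n$ steps.

The square roots need not be computed exactly. Let $Z=\frac98\sqrt{u_{\max}w_{\max}}\,\mathrm{OPT}$. Since $64Z^2$ is an integer, any integer in $(Z,N]$ exceeds $Z$ by at least $1/(128N)$. Evaluating $F$ within $1/(512nN)$ in step 2 adds at most $1/(256N)$ to our bound. The block count is an integer at most $N$, so it is still at most $Z$. ∎

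### 5.3 Memory and Dense Blocks

When we minimize memory, the best blocks may be tall in one region and wide in another. We therefore choose the fractional rows and columns together. For given $u$ and $w$, consider the linear program
$$\begin{aligned}
\text{minimize}\quad&\sum_{(i,j)}t_{ij}+\sum_Qy_Q\sum_iH(|Q_i|)\\
\text{subject to}\quad&a_{ij}(x)\le t_{ij}+\sum_{Q\ni j}y_Q\quad\text{for every nonzero }(i,j).
\end{aligned}\tag{9}$$
Here $x$ is a fractional row partition of height $u$, $t\ge0$, and $y$ is any nonnegative weighting of the sets of at most $w$ columns. We do not require $y$ to be a fractional partition.

**Lemma 5.4.** *In time $(m+n)^{O(u+w)}$, we can find partitions of height at most $u$ and width at most $w$ whose block count is at most the optimum of (9).*

*Proof.* Solve (9), and let $\lambda$ be the rates of $y$. Obtain $\Phi$ from Round with weights $y$ and
$$c(Q)=\sum_{i\in\gamma(Q)}\min_{j\in Q_i}\lambda_j,\qquad f(Q)=\sum_iH(|Q_i|).$$
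Singletons of rate zero cost nothing. Lemmas 5.1 and 5.2(a) therefore give $\sum_{Q\in\Phi}c(Q)\le\sum_Qy_Qf(Q)$. Applying the constraint of (9) at a column of least rate in each row segment gives
$$c_x(Q)\le c(Q)+\sum_i\sum_{j\in Q_i}t_{ij}.$$
Sum over $Q\in\Phi$ and apply Lemma 5.3. ∎

**Theorem 5.2.** *For any $s\ge1$ and any finite or infinite size limits, the minimum memory can be approximated within $10\sqrt s\,H(\lceil\sqrt s\rceil)$ in time $(m+n)^{O(\sqrt s)}$.*

*Proof.* Let $b=\lceil\sqrt s\rceil$, so that $\sqrt s\le b\le2\sqrt s$. Apply Lemma 5.4 with $u=\min(b,u_{\max})$ and $w=\min(b,w_{\max})$. We bound (9) using an optimal solution $(\Pi^*,\Phi^*)$, whose counts are $N^*_{\rm index}$ and $N^*_{\rm value}$.

Split each $P\in\Pi^*$ into $\lceil|P|/b\rceil$ pieces of size at most $b$, and let $x$ be the indicator of these pieces. Call $Q\in\Phi^*$ **wide** if $|Q|>b$. Split each wide part into at most $2|Q|/b$ pieces of size at most $b$, and let $y$ be the indicator of these pieces. Set $t_{ij}=0$ if $j$ lies in a wide part, and $t_{ij}=a_{ij}(x)$ otherwise. This is feasible because prices are at most $1$.

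Consider a nonzero block $P\times Q$ of the optimal solution. If $Q$ is wide, the block contains at most $2|P||Q|/b$ row segments of the pieces, and each contributes at most $H(b)$ to (9). Otherwise, it contains at most $|Q|\lceil|P|/b\rceil\le b+|P||Q|/b$ column segments of the pieces, and the prices in each sum to at most $H(b)$. Our solution therefore satisfies
$$N_{\rm index}\le H(b)\Bigl(bN^*_{\rm index}+\frac2bN^*_{\rm value}\Bigr)\le\frac{2H(b)}{\sqrt s}\bigl(sN^*_{\rm index}+N^*_{\rm value}\bigr).$$
Each of our blocks costs at most $s+b^2\le5s$. ∎

The same program gives a much better ratio for the block count when dense blocks exist. It does not need to know their density, and it tolerates stray nonzeros.

**Theorem 5.3.** *In time $(m+n)^{O(b)}$, we can find partitions $\Pi,\Phi$ with parts of size at most $b$ and the following property. For all partitions $\Pi^*,\Phi^*$ with parts of size at most $b$, and all integers $1\le k\le b$,*
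$$N_{\rm index}(\Pi,\Phi)\le\frac bkH(k)H(b)\,N_{\rm index}(\Pi^*,\Phi^*)+N_{<k},$$
*where $N_{<k}$ counts the nonzeros in column segments of $\Pi^*$ of size less than $k$.*

*Proof.* Apply Lemma 5.4 with $u=w=b$. To bound (9), let $x$ be the indicator of $\Pi^*$, and let $y$ be $H(k)/k$ times the indicator of $\Phi^*$. Set $t_{ij}=1$ on the nonzeros counted by $N_{<k}$, and $t_{ij}=0$ elsewhere. Every other nonzero has price at most $H(k)/k$, so this is feasible. Each block contains at most $b$ row segments, and each segment contributes at most $H(b)H(k)/k$. ∎

In particular, if all column segments of an optimal solution have size at least $\rho b$, the ratio is at most $H(b)^2/\rho$.

### 5.4 Runtime and Extensions

The programs (2) have linear size when $b$ is fixed and each row and column has at most a constant number $\Delta\ge2$ of nonzeros. Call two rows adjacent if they have a nonzero in the same column. Splitting $P$ into its connected components does not change the total of $|\gamma(P)|$, so we only need variables for connected sets. There are at most $m\Delta^{O(b)}$ such sets. The same applies to the columns.

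Block factorizations may require a square matrix to use the same partition for its rows and columns. Alternation does not preserve this constraint, but a different potential handles it with one rounding.

**Theorem 5.4.** *For square $A$ and $b\times b$ blocks, the minimum block count subject to $\Pi=\Phi$ can be approximated within $\pi^2b/6$ in time $n^{O(b)}$.*

*Proof.* An index set $S$ has column segments when viewed as a set of rows, and row segments when viewed as a set of columns. Let $\operatorname{seg}(S)$ be the total number of segments of both kinds. Let $c(S)$ be half the sum of the reciprocals of their sizes.

Suppose a nonzero block has $r$ nonzero rows and $r'$ nonzero columns. It has $r'$ column segments of size at most $r$, and $r$ row segments of size at most $r'$. These contribute at least $\frac12(r'/r+r/r')\ge1$. Each segment belongs to one block, so $N_{\rm index}(\Pi,\Pi)\le\sum_{S\in\Pi}c(S)$.

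Choose a fractional partition $z$ with sets of size at most $b$ that minimizes $\sum_Sz_S\operatorname{seg}(S)$. This minimum is at most $2b$ times the constrained optimum. At unit rates, $\sum_{r=1}^{|K|}r^{-2}$ pays for $1/|K|$, using $\delta_j=|K|^{-2}$. By additivity, $c$ is paid for by a function $f$ with $f(S)\le\frac{\pi^2}{12}\operatorname{seg}(S)$. Lemma 5.1 completes the proof. ∎

## 6 Conclusions

Unless P = NP, the best polynomial time approximation ratio for the block count with reordering lies between $b$ and $9b/8$ for every fixed $b\ge2$. For memory with unrestricted block sizes, it lies between $\Omega(\sqrt s)$ and $O(\sqrt s\log s)$. The hardest matrices have hidden blocks that are themselves very sparse. When the hidden column segments are dense, the ratio for the block count is polylogarithmic in $b$.

We have not closed the remaining factors of $9/8$ and $\log s$. We have also not implemented the algorithms, which enumerate candidate parts and would be expensive at tensor core block sizes. The rounding lemmas accept any fractional partition, so one could try them on a short list of candidate parts produced by existing similarity heuristics.

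## References

[1] Ahrens and Boman. On optimal partitioning for sparse matrices in variable block row format. arXiv:2005.12414, 2020.

[2] Arora, Lund, Motwani, Sudan, and Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

[3] Ashcraft. Compressed graphs and the minimum degree algorithm. *SIAM J. Sci. Comput.*, 1995.

[4] Cheraghchi and Guruswami. Non-malleable coding against bit-wise and split-state tampering. *TCC*, 2014.

[5] Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.*, 1979.

[6] Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[7] Goldreich and Wigderson. Robustly self-ordered graphs: Constructions and applications to property testing. arXiv:2112.00673, 2021.

[8] Gupta, Lee, and J. Li. A local search-based approach for set covering. arXiv:2211.04444, 2022.

[9] Håstad. Some optimal inapproximability results. *J. ACM*, 2001.

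[10] Chattopadhyay, Goyal, and X. Li. Non-malleable extractors and codes, with their many tampered extensions. *STOC*, 2016.

[11] Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. *FOCS*, 2002.

[12] Kunisky and Yu. Computational hardness of detecting graph lifts and certifying lift-monotone properties of random regular graphs. arXiv:2404.17012, 2024.

[13] X. Li. Improved non-malleable extractors, non-malleable codes and independent source extractors. *STOC*, 2017. arXiv:1608.00127.

[14] Lovász. On the ratio of optimal integral and fractional covers. *Discrete Math.*, 1975.

[15] Lubiw. Some NP-complete problems similar to graph isomorphism. *SIAM J. Comput.*, 1981.

[16] O'Donnell, Wright, Wu, and Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. *SODA*, 2014.

[17] Okanovic, Kwasniewski, Sylos Labini, Besta, Vella, and Hoefler. High performance unstructured SpMM computation using tensor cores. arXiv:2408.11551, 2024.

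[18] Pinar and Heath. Improving performance of sparse matrix-vector multiplication. *SC*, 1999.

[19] Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[20] Saad. Finding exact and approximate block structures for ILU preconditioning. *SIAM J. Sci. Comput.*, 2003.

[21] Sylos Labini, Bernaschi, Silvestri, and Vella. Blocking techniques for sparse matrix multiplication on tensor accelerators. arXiv:2202.05868, 2022.

[22] Vassilevska and Pinar. Finding nonoverlapping dense blocks of a sparse matrix. Technical report, 2004.

## A Approximating Block Reordering is NP-Hard

In this appendix, we prove the gap theorem and derive the hardness results in the introduction. Apart from the notation of Definition 3.1 and the counts in Section 2, symbols here are local to the appendix.

**Theorem A.1.** *Fix integers $B\ge b\ge2$ and $0<\varepsilon<1/4$. Given a matrix with $N$ nonzeros, it is NP-hard to distinguish the following cases.*

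- *(Yes) Some partitions with all parts of size $b$ have $N_{\rm index}\le(1/b+\varepsilon)N$.*
- *(No) All partitions with parts of size at most $B$ have $N_{\rm index}\ge(1-\varepsilon)N$.*

We reduce from Label Cover. Each vertex becomes many groups of rows or columns, and each label specifies a way to partition such a group. Each edge becomes a family of gadgets, most of which compress when the labels agree. We add noise to the gadgets, in the spirit of Håstad [9], to rule out partitions that combine many labels.

We must also prevent unrelated gadgets from sharing blocks. For this we use a non-malleable two-source extractor, an object defined in [4] and first constructed in [10]. The idea of using such extractors to destroy approximate symmetries is due to Goldreich and Wigderson [7].

### A.1 Label Cover and Extractors

**Definition A.1 (Label Cover).** An instance consists of a simple bipartite graph $(U,V,E)$, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge $e$. Labels $\ell_u\in\Sigma$ and $\ell_v\in\Gamma$ satisfy $e=(u,v)$ if $\pi_e(\ell_u)=\ell_v$. The **value** is the largest fraction of edges satisfied by one labeling. The instance is **$T$-smooth** if, for every $u\in U$ and distinct $\ell,\ell'\in\Sigma$, at most a $1/T$ fraction of the edges at $u$ have $\pi_e(\ell)=\pi_e(\ell')$.

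We use two published results.

**Fact A.1** ([2, 19], in the regular form of [6]). *For every $\delta>0$, there are fixed alphabets for which it is NP-hard to distinguish biregular Label Cover instances of value $1$ from those of value at most $\delta$.*

For any fixed $T$, we may also assume $T$-smoothness, a notion due to Khot [11]. To see this, take $U^T$ as the new left side, with alphabet $\Sigma^T$. For each position $r$ and each edge $e=(u_r,v)$, join $(u_1,\dots,u_T)$ to the tuple with $u_r$ replaced by $v$. The new map applies $\pi_e$ in position $r$ and copies the other positions.

Value $1$ is preserved. Fixing $r$ and the vertices in the other positions divides the edges into copies of the original graph, so the value does not increase. Two distinct labels differ in some position, and only edges that replace that position can identify them. By regularity, these are a $1/T$ fraction of the edges at each left vertex. Finally, we may enlarge $\Gamma$ by adding unused labels.

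**Fact A.2** ([13, Theorem 1.11]). *There is a constant $\beta>0$ such that, for all large $\nu$, there is a polynomial time computable function $h:\{0,1\}^\nu\times\{0,1\}^\nu\to\{0,1\}^{\Omega(\nu)}$ with the following property. Let $p,q$ be independent random strings of min-entropy at least $(1-\beta)\nu$. Let $f,g:\{0,1\}^\nu\to\{0,1\}^\nu$ be functions, at least one of which has no fixed point. Then*
$$\bigl(h(p,q),\ h(f(p),g(q))\bigr)$$
*is within statistical distance $2^{-\Omega(\nu/\log\nu)}$ of the pair obtained by replacing its first component with an independent uniform string.*

We only apply this to uniform distributions on sets, whose min-entropy is the binary logarithm of the set size.

### A.2 The Gadgets

Fix a positive rational $\theta\le\varepsilon/(7B^2)$ and an integer $t$ with $(1-\theta)^t\le\theta$. We start from a Label Cover instance as above, with
$$\delta=\theta/t,\qquad T\ge t/\theta,\qquad 2^{-|\Gamma|}\le\theta.$$
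Let $X=\mathbb Z_b^\Sigma$ and $Y=\mathbb Z_b^\Gamma$, and write $\mathbf 1_\ell$ for a standard basis vector. Both groups have constant size, and $1/|Y|\le\theta$.

A **seed** $\omega=(J,(r_\ell)_{\ell\in\Sigma},z)$ consists of a set $J\subseteq\Sigma$ and vectors $r_\ell,z\in Y$. Under the distribution $\mu$, each label belongs to $J$ with probability $\theta$, each vector is uniform, and all choices are independent. An edge $e$ and a seed $\omega$ define a homomorphism $M_{e,\omega}:X\to Y$ by
$$M_{e,\omega}\mathbf 1_\ell=\begin{cases}\mathbf 1_{\pi_e(\ell)}&\ell\notin J,\\ r_\ell&\ell\in J.\end{cases}$$
Their **gadget** is the $X\times Y$ matrix whose entry $(x,y)$ is nonzero exactly when $y=M_{e,\omega}x+z$. It has one nonzero in each row.

**Lemma A.1.** *Suppose the instance has value at most $\delta$. Choose any $d_u\in X$ for each $u\in U$ and any $d'_v\in Y$ for each $v\in V$. For a uniform edge $e=(u,v)$ and an independent $\omega\sim\mu$,*
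$$\Pr[d_u\ne0\text{ and }M_{e,\omega}d_u=d'_v]\le4\theta.$$

*Proof.* Let $S_u$ be the support of $d_u$, and fix $\ell_u\in S_u$ whenever $S_u\neq\emptyset$. We divide the event into four cases and bound each by $\theta$.

First, suppose $J$ meets $S_u$. Condition on $e$ and $J$, and choose $\ell\in J\cap S_u$. The term $d_u(\ell)r_\ell$ of $M_{e,\omega}d_u$ is independent of the other terms. It is uniform on a subgroup of size at least $2^{|\Gamma|}$. Equality with $d'_v$ therefore has probability at most $\theta$.

Second, the probability that $|S_u|>t$ and $J$ misses $S_u$ is at most $(1-\theta)^t\le\theta$.

Third, suppose $|S_u|\le t$ and $\pi_e$ identifies $\ell_u$ with another element of $S_u$. By smoothness, this has probability at most $t/T\le\theta$.

In the remaining case, $d'_v=\sum_{\ell\in S_u}d_u(\ell)\mathbf 1_{\pi_e(\ell)}$. Its support has at most $t$ elements and contains $\pi_e(\ell_u)$. Label each $u$ with $\ell_u$ and each $v$ with a uniform element of the support of $d'_v$, using arbitrary labels for empty supports. Every edge on which this case can occur is satisfied with probability at least $1/t$. Such edges therefore form at most a $t\delta=\theta$ fraction of $E$. ∎

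### A.3 Proof of Theorem A.1

**The matrix.** Let $\xi=\theta/|Y|$. Give each vertex a distinct code of $\kappa=\lceil\log_2(|U|+|V|)\rceil$ bits. Choose $\nu=O(\kappa)$ with
$$\beta\nu\ge2\kappa+\log_2\frac{2(|X|+|Y|)}{\xi}.\tag{10}$$
A **name** of a vertex is a $\nu$-bit string that begins with its code. We call the vertex the **owner** of the name.

A constant number of uniform bits suffice to sample $\mu$ within statistical distance $\xi/2$. We take $\nu$ large enough that $h$ supplies this many bits with error at most $\xi/2$. Let $\omega(p,q)$ be the seed sampled from $h(p,q)$. Under the hypotheses of Fact A.2,
$$\bigl(\omega(p,q),\,\omega(f(p),g(q))\bigr)\ \text{ is within }\xi\text{ of }\ \bigl(\omega,\,\omega(f(p),g(q))\bigr),\tag{11}$$
where $\omega\sim\mu$ is independent. In particular, $\omega(p,q)$ is within $\xi$ of $\mu$ whenever $p$ and $q$ are independent and have the required min-entropy.

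The rows of $A$ are the pairs $(p,x)$, where $p$ is a name of a vertex in $U$ and $x\in X$. The columns are the pairs $(q,y)$, where $q$ is a name of a vertex in $V$ and $y\in Y$. If the owners of $p$ and $q$ form an edge $e$, we place the gadget of $e$ and $\omega(p,q)$ on the rows $(p,\cdot)$ and columns $(q,\cdot)$. All other entries are zero. The construction takes polynomial time.

Let $D$ be the set of all positions inside gadgets, whether zero or nonzero. Then $N=|D|/|Y|$.

**Instances of value $1$.** Take a labeling that satisfies every edge. For each name $p$ of $u$, partition the rows $(p,\cdot)$ into cosets of the subgroup generated by $\mathbf 1_{\ell_u}$. Partition the columns in the same way using $\mathbf 1_{\ell_v}$. Every part has size $b$.

Consider a gadget for $e=(u,v)$ whose seed has $\ell_u\notin J$. Its homomorphism sends $\mathbf 1_{\ell_u}$ to $\mathbf 1_{\ell_v}$. The $b$ nonzeros that the gadget has in any row part therefore lie in one column part, and the gadget has $|X|/b$ nonzero blocks.

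Uniform names of $u$ and $v$ have min-entropy $\nu-\kappa\ge(1-\beta)\nu$. By (11), at most a $\theta+\xi$ fraction of the gadgets for $e$ have $\ell_u\in J$. Each of these has at most $|X|$ nonzero blocks. Hence
$$N_{\rm index}\le(1/b+\theta+\xi)N\le(1/b+\varepsilon)N.$$

**Instances of value at most $\delta$.** Let $\sigma$ and $\tau$ be arbitrary permutations of the rows and columns. Call a nonzero **matched** if $(\sigma,\tau)$ sends its position to a different nonzero position. We claim that at most $7\theta N$ nonzeros are matched.

Choose a uniform position in $D$. This amounts to choosing a uniform edge $e=(u,v)$, then independent uniform $x\in X$, $y\in Y$, and names $p$ of $u$ and $q$ of $v$. Condition for now on $e,x,y$, and write
$$\sigma(p,x)=(f(p),x'),\qquad\tau(q,y)=(g(q),y').$$
Here $x'$ depends on $p$, and $y'$ depends on $q$.

The **type** of $p$ records $x'$, the owner of $f(p)$, and whether $f(p)=p$. Define the type of $q$ likewise. There are at most $2^{\kappa+1}|X|$ types for $p$ and $2^{\kappa+1}|Y|$ types for $q$. Call a type **rare** if its probability is below
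$$\frac{\xi}{2^{\kappa+1}(|X|+|Y|)}.$$
The probability that either type is rare is at most $\xi$.

Condition further on two types that are not rare. The names $p$ and $q$ remain independent, and each is uniform on its type class. By (10), both have min-entropy at least $(1-\beta)\nu$. Let $I$ be the event that our position is nonzero, and let $I'$ be the event that its image is nonzero. Under this conditioning, $I$ is determined by $\omega(p,q)$, and $I'$ is determined by $\omega(f(p),g(q))$. There are two cases.

*Case 1: the types specify $f(p)\ne p$ or $g(q)\ne q$.* Extend $f$ and $g$ from the type classes to all strings without adding fixed points. Then (11) applies. A seed drawn from $\mu$ makes our position nonzero with probability $1/|Y|$, since $z$ is uniform. The conditional probabilities therefore satisfy
$$\Pr[I\cap I']\le\frac{\Pr[I']}{|Y|}+\xi.\tag{12}$$

*Case 2: the types specify $f(p)=p$ and $g(q)=q$.* Both positions lie in the same gadget. Let $d=x'-x$ and $d'=y'-y$. A matched nonzero satisfies $y=M_{e,\omega}x+z$, $M_{e,\omega}d=d'$, and $(d,d')\ne(0,0)$, where $\omega=\omega(p,q)$. The last two conditions force $d\ne0$. Under $\mu$, the vector $z$ is independent of $M_{e,\omega}$. Thus the conditional probability of a matched nonzero is at most
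$$\frac{\Pr_{\omega\sim\mu}[d\ne0\text{ and }M_{e,\omega}d=d']}{|Y|}+\xi.\tag{13}$$

We now remove all of the conditioning. The numerators of (12) and (13) are defined and nonnegative for every choice of types, so we may average each over all choices.

The map $(\sigma,\tau)$ is injective on positions. The average numerator of (12) is therefore at most $N/|D|=1/|Y|\le\theta$.

For (13), the vector $d$ depends only on the chosen row, and $d'$ depends only on the chosen column. Given $e=(u,v)$, these are a uniform row of $u$ and an independent uniform column of $v$. We get the same distribution by drawing one row for every $u$ and one column for every $v$ before choosing $e$. Lemma A.1 applies to each such draw, so the average numerator of (13) is at most $4\theta$.

Including the rare types, a uniform position of $D$ is a matched nonzero with probability at most
$$\frac{5\theta}{|Y|}+2\xi=\frac{7\theta}{|Y|}.$$
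Multiplying by $|D|$ proves the claim.

Finally, let $\Pi$ and $\Phi$ have parts of size at most $B$. Let $\sigma$ act as a single cycle on each part of $\Pi$, and let $\tau$ do the same for $\Phi$. If a nonzero shares its block with another, it is matched under $(\sigma^i,\tau^j)$ for some $0\le i,j<B$. By the claim, at least $(1-7\theta B^2)N\ge(1-\varepsilon)N$ nonzeros are alone in their blocks. Hence $N_{\rm index}\ge(1-\varepsilon)N$. ∎

### A.4 Consequences

**Corollary A.1.** *Fix $\varepsilon>0$ and all of the parameters below. The following tasks are NP-hard.*

*(a) Approximating the block count within $b-\varepsilon$, where $b=\min(u_{\max},w_{\max})\ge2$.*

*(b) Approximating the block count within $b-\varepsilon$ for square matrices, subject to $\Pi=\Phi$ and $u_{\max}=w_{\max}=b\ge2$.*

*(c) For $b\times b$ blocks and a proper divisor $k$ of $b$, distinguishing two cases given a matrix and a number $K$. In the first, some solution has at most $K$ blocks and all its column segments have size at least $k$. In the second, every solution has more than $(b/k-\varepsilon)K$ blocks.*

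*(d) Approximating the memory within $\sqrt s/2-1/4$, where $s\ge7$ and the size limits are at least $\lceil\sqrt s\rceil$ or infinite.*

*Proof.* In each case, we apply Theorem A.1 with a sufficiently small error $\eta$.

(a) Take $B=\max(u_{\max},w_{\max})$. The gap $(1-\eta)/(1/b+\eta)$ tends to $b$ as $\eta\to0$.

(b) Use the square matrix $\left[\begin{smallmatrix}0&A\\0&0\end{smallmatrix}\right]$, whose indices are the rows and columns of $A$. Partitions of the rows and columns of $A$ combine into a partition of these indices. Conversely, a partition of the indices restricts to partitions of the rows and columns of $A$. Both operations preserve the block count and the size limit.

(c) Apply the theorem with part size $b/k$ and $B=b$, and let $K=(k/b+\eta)N$. Replace each entry of $A$ by a $k\times k$ array of copies. In the Yes case, expanding the parts gives at most $K$ blocks, and all column segments have size at least $k$. In the No case, the new matrix contains $A$ as a submatrix, so it needs at least $(1-\eta)N$ blocks.

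(d) Take $b=\lceil\sqrt s\rceil$ and an integer $B\ge2s/\eta$. In the Yes case, the memory is at most $(s+b^2)(1/b+\eta)N$.

In the No case, consider any partitions. Splitting each row part $P$ into $\lceil|P|/B\rceil$ pieces of size at most $B$ adds at most $N_{\rm value}/B$ blocks, and does not increase $N_{\rm value}$. The same holds when we then split the columns. The original partitions therefore satisfy
$$N_{\rm index}+2N_{\rm value}/B\ge(1-\eta)N.$$
Since $N_{\rm value}\ge N$, it follows that
$$sN_{\rm index}+N_{\rm value}\ge s(1-\eta)N+(1-2s/B)N_{\rm value}\ge(1-\eta)(s+1)N.$$
As $\eta\to0$, the gap tends to
$$\frac{s+1}{s/b+b}\ge\frac{s+1}{2\sqrt s+1}>\frac{\sqrt s}2-\frac14.\qquad∎$$
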